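# Which attacks lie in a subspace? A polynomial characterization of self-expressive threat models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-sparse methods for reverse engineering adversarial attacks assume that the attack on a test point is a linear combination of attacks on training points. On a linear region of a ReLU network this is true of loss gradients, but an attack is a nonlinear function of the gradient. We ask for which norms the assumption holds. We prove, with no smoothness hypothesis, that if $k$ training attacks suffice for networks with three classes, then the attack is a combination of the gradients of at most $k$ fixed polynomials, of degrees at most $1,2,\dots,k$. Conversely, such attacks span at most $k(k+1)/2$ dimensions. For $d+1$ classes, $\binom{d+k-2}{d-1}$ training attacks then suffice. If that many are needed for some $d\ge3$, the $k$th power of the dual norm is a polynomial. This extends the Blaschke–Kakutani characterization of ellipsoids to all degrees. Finally, if the norm is invariant under signed permutations of at least $k^4$ pixels, its attack is a combination of the $\ell_2,\ell_{4/3},\ell_{6/5},\dots$ attacks.

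## 1 Introduction

Thaker, Giampouras and Vidal [1] recover a clean signal and the type of an attack from their sum by block-sparse optimization. Their method rests on a *self-expressive* attack model, in which a test attack is a linear combination of training attacks of the same class and type. Later work [2] keeps this model. Its justification is that, on a linear region of a ReLU network, all loss gradients lie in a subspace whose dimension is bounded by the number of classes.

An attack, however, is the point of the threat set that correlates best with the gradient, and this point is usually not parallel to the gradient. This paper therefore asks: *for which norms does a bounded number of training attacks span the test attack?* The bound should not depend on the input dimension $n$, since a block that spans $\mathbb R^n$ cannot separate an attack from a signal.

**Challenges.** Three difficulties arise.

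1. Classical convex geometry covers only the case where the attacks span no more dimensions than the gradients. A dictionary may be larger than that.
2. A norm need not be smooth, and a small span does not make it smooth. The maximum of two Euclidean norms is an example. We therefore cannot begin with a Taylor expansion.
3. A norm can be patched together from many simple pieces, so local structure need not be global.

**Paper contributions.** We show that self-expressiveness always comes from polynomials.

First, we prove that if $k$ training attacks suffice for three classes, the dual norm is constant along the fibers of one polynomial map with at most $k$ components of degree at most $k$. If the attacks merely span $k$ dimensions, this holds locally on a dense open set, and can fail globally.

Second, we show that three classes control every larger number of classes. We give the sharp bound and identify the extremal norms.

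Finally, for norms that treat all pixels alike, we show that the polynomials can be taken to be even power sums. All proofs are in the Appendix.

## 2 Related Work

**Reverse engineering of attacks.** The recovery theorems of [1] take the attack model as a hypothesis. We study when that hypothesis holds exactly, for first-order attacks. The algorithms of [1, 2] tolerate approximate representations, which we do not analyze.

**Characterizations of norms.** For a smooth, strictly convex threat set, the attacks generated by a plane of gradients form a shadow boundary. The theorem of Blaschke and Kakutani [3, 4] says that all these curves are planar only for ellipsoids. Ivanov, Mamaev and Nordskova [5] proved a local version without smoothness. These results concern $k=2$, and we know of no characterization for any $k\ge3$. Norms with a polynomial power, which are our extremal cases, were studied by Reznick [6].

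**Maps that take lines into small subspaces.** Timorin [7] and Petrushchenko and Timorin [8] classified smooth maps from the projective plane to projective 3-space that take lines to plane curves. We use Timorin's observation that jets along a line depend rationally on its direction. For holomorphic maps, dimension bounds like the inequality in Theorem 4.4 follow from the restriction theorem of Gao and Ng [9]. None of these results applies to a general norm.

**Borrowed techniques.** To remove smoothness we construct an auxiliary field of subspaces that satisfies a functional equation. We then apply the averaging method of Járai [10]. The equality case adapts the osculating-space arguments behind Bompiani's characterization of Veronese varieties [11]. It also uses the de Rham–Saito lemma [12], as is standard for singular foliations.

## 3 Self-expressive model of norm-bounded attacks

Let $K\subset\mathbb R^n$, $n\ge3$, be the unit ball of a norm, and let $h(g)=\max_{\delta\in K}\langle g,\delta\rangle$ be the dual norm. The maximizer is unique on a set $\Omega$ of full measure, where it equals
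$$\phi(g)=\nabla h(g).$$
This is the first-order attack of unit strength at the gradient $g$. The map $\phi$ is continuous on $\Omega$. It satisfies $\langle\phi(g),g\rangle=h(g)>0$ and $\phi(\lambda g)=\operatorname{sign}(\lambda)\phi(g)$ for $\lambda\ne0$.

### 3.1 Size of an attack block

Consider a ReLU network with $d+1$ classes and cross-entropy loss, where $2\le d\le n$. On a linear region, let $w_0,\dots,w_d$ be the gradients of the logits. The loss gradient for the label $0$ is $Pu$, where $P\in\mathbb R^{n\times d}$ has columns $w_j-w_0$ and $u$ lists the softmax probabilities of the other labels. For a subspace $V$, such as the range of $P$, put
$$W(V)=\operatorname{span}\phi(V\cap\Omega).$$

**Definition 3.1.** The *block dimension* is $\kappa_d=\max_{\dim V=d}\dim W(V)$. The *sample number* $m_d$ is the least $m$ such that
$$\phi(Pu_0)\in\operatorname{span}\{\phi(Pu_1),\dots,\phi(Pu_m)\}\tag{1}$$
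for almost every $(P,u_0,\dots,u_m)\in\mathbb R^{n\times d}\times(\mathbb R^d)^{m+1}$. If there is no such $m$, then $m_d=\infty$.

Thus, for almost every $P$, a block of $m_d$ training attacks almost surely represents the test attack, whenever the inputs are drawn independently from a density on the region. Conversely, $m_d$ attacks are already needed for linear classifiers with Gaussian inputs. Indeed, almost every tuple $(u_j)$ can be moved into the open simplex by a rational change of basis and rational nonzero rescalings.

**Lemma 3.2.** We have $m_d\ge\kappa_d\ge d$. If $m_2<\infty$, or if $h$ is real analytic away from $0$, then $m_d=\kappa_d$ for all $d$.

### 3.2 Validity of the model for $\ell_p$ attacks

The following elementary computation suggests the general answer.

**Proposition 3.3.** Let $K$ be the $\ell_p$ ball and let $1/p+1/q=1$.

1. If $q$ is an even integer, then $m_d=\kappa_d=\min\{n,\binom{d+q-2}{d-1}\}$.
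2. Otherwise $\kappa_d=n$. For $p=1$ and $p=\infty$, moreover, $m_d=\infty$.

Of the three attack types in [1], the step from gradients to attacks is therefore exact only for $\ell_2$. It also works, with larger blocks, for $p=4/3,6/5,8/7,\dots$.

## 4 Theoretical analysis of self-expressive threat models

A *form* is a homogeneous polynomial of positive degree. We say that forms $Q_1,\dots,Q_\rho$ *generate the attack* if
$$\phi(g)\in\operatorname{span}\{\nabla Q_1(g),\dots,\nabla Q_\rho(g)\}\quad\text{for almost every }g.\tag{2}$$
In that case $h$ is a function of $Q_1,\dots,Q_\rho$ near every point where their gradients are independent.

**Theorem 4.1.** For every norm, the following hold.

1. If $m_2\le k$, the attack is generated by $\rho\le k$ forms with $\deg Q_l\le l$, whose gradients are independent outside a proper algebraic set.
2. If the attack is generated by forms of degrees $d_1,\dots,d_\rho$, then $\kappa_d\le\sum_l\binom{d+d_l-2}{d-1}$.

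Consequently, the least total degree $c$ of a generating family satisfies
$$\kappa_2\le c\le \tfrac12\,m_2(m_2+1).$$

These bounds do not involve $n$. For analytic norms $m_2=\kappa_2$, so a bounded sample number is equivalent to a bounded total degree. For even $k$, the degree $k$ in part 1 cannot be lowered: compare part 2 with Proposition 3.3 for $q=k$ and large $d,n$.

One may ask only that a small block exists, without requiring random training attacks to find it. The structure then holds locally.

**Theorem 4.2.** If $\kappa_2\le k$, every point of some dense open set has a neighborhood on which $h$ is a function of at most $k$ polynomials, of degrees at most $1,2,\dots,k$.

**Remark 4.3.** The polynomials in Theorem 4.2 must be allowed to vary. Take $h(g)=\max\{\|g\|_2,2\|g\|_\infty\}$, which corresponds to a union of $\ell_2$ and $\ell_1$ perturbations. The attack is either $g/\|g\|_2$ or $\pm2e_i$. The latter occurs on $V$ only if the projection of $e_i$ to $V$ has length at least $1/2$, and at most $4d$ indices qualify. Hence $\kappa_d\le5d$. On the other hand, $\phi=2e_i$ near $e_i$. A span as in (2) must then contain every $e_i$ at a generic point, which requires $n$ forms.

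Next we pass to more classes.

**Theorem 4.4.** If $m_2\le k$, then for all $2\le d\le n$,
$$m_d=\kappa_d\le\binom{d+k-2}{d-1}.$$
For $d\ge3$, equality holds if and only if $h^k$ is a form of degree $k$ whose partial derivatives, restricted to some $d$-dimensional subspace, span all forms of degree $k-1$ on it.

For even $k$ and large $n$, the $\ell_{k/(k-1)}$ ball attains the bound. For $k=2$ and $d=3$, equality is automatic by Lemma 3.2, so $m_2=2$ forces $K$ to be an ellipsoid. For smooth, strictly convex $K$, this is the Blaschke–Kakutani theorem.

Common threat models do not distinguish between pixels. For these we can name the polynomials.

**Theorem 4.5.** Suppose that $K$ is invariant under permutations and sign changes of the coordinates, that $m_2\le k$, and that $n\ge k^4$. Then the attack is generated by the power sums $\sum_i g_i^q$ with $q\le k$ even.

In other words, at almost every gradient the attack is a linear combination of the $\ell_2,\ell_{4/3},\ell_{6/5},\dots$ attacks at that gradient.

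## 5 Conclusion

An exactly self-expressive attack dictionary of bounded size forces the dual norm to be built from boundedly many polynomials of bounded degree. For pixel-symmetric norms in high dimension, the only building blocks are the $\ell_p$ attacks with even conjugate exponent. We do not know whether the quadratic bound in Theorem 4.1 can be made linear, or how far the threshold $k^4$ in Theorem 4.5 can be lowered.

## A Theoretical Results

Throughout, $x,y,z$ are points of the space of gradients, and balls are open. Call a subspace $V$ *typical* if $V\setminus\Omega$ is null in $V$. Almost every $V$ is typical. Call a typical $V$ *uniform* if the attacks on each subset of positive measure span $W(V)$.

Continuity of $\phi$ on $\Omega$ has two consequences. The attacks on a dense subset of $V\cap\Omega$ span $W(V)$. Also,
$$\dim W(V)\le\liminf_i\dim W(V_i)\quad\text{if the }V_i\text{ are typical and }V_i\to V.\tag{3}$$

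### A.1 Proof of Lemma 3.2

Let $V$ be typical and let $v\in V$ be orthogonal to $W(V)$. The Lipschitz function $h|_V$ is then constant in the direction $v$, so $v=0$. Hence $\dim W(V)\ge d$.

Suppose $m=m_d<\infty$. For almost every $V$, relation (1) holds for almost every tuple of gradients in $V$. Given $X\subset V$ of positive measure, Fubini's theorem provides $m$ points of $X$ whose attacks span $W(V)$. So $V$ is uniform, and $\kappa_d\le m$ by (3).

Conversely, on a uniform $V$ each random attack almost surely enlarges the span until it reaches $W(V)$. Thus $m_d=\kappa_d$ whenever almost every $d$-dimensional $V$ is uniform. For analytic $h$, every $V$ is uniform by the identity theorem.

Finally, let $m_2<\infty$. Almost every $V$ is typical and has almost all of its planes uniform. Fix such a $V$ and any $w\in\mathbb R^n$, and let $Z=\{g\in V\cap\Omega:\langle w,\phi(g)\rangle=0\}$. In a uniform plane, $Z$ is null or conull. Therefore $1_Z(g)=1_Z(g')$ for almost every pair in $V^2$, and $Z$ is null or conull in $V$. So $V$ is uniform. ∎

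### A.2 Proof of Proposition 3.3

Let $p_i$ be the rows of $P$. For finite $q$, the dimension of $W(V)$ is that of the span of the functions
$$u\mapsto\operatorname{sign}\langle p_i,u\rangle\,|\langle p_i,u\rangle|^{q-1}.$$
For even $q$ these are powers of linear forms. Such powers span all forms of degree $q-1$, and $h$ is analytic away from $0$. This proves part 1.

For other finite $q$, choose pairwise nonparallel rows. Each function fails to be smooth exactly on its own hyperplane, so the $n$ functions are independent. For $q=\infty$, choose pairwise nonparallel unit rows, so that $\phi(Pp_i)=e_i$. For $p\in\{1,\infty\}$, the map $\phi$ is locally constant on the open set $\Omega$, so no $V$ is uniform. ∎

### A.3 Regularity

The norm cannot be made smooth. The next lemma shows that, locally, it is a function of smooth functions whose gradients obey the same span bound.

**Lemma A.1.** Suppose $\kappa_2\le k$. Every nonempty open set contains a ball $B$ with functions $f_1,\dots,f_s\in C^\infty(B)$, having independent gradients, such that:

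1. $\phi(z)\in\operatorname{span}_i\nabla f_i(z)$ for $z\in B\cap\Omega$.
2. For every affine line $L$ with direction in some nonempty open set $\Theta$, the vectors $\nabla f_i(z)$, for $i\le s$ and $z\in L\cap B$, span at most $k$ dimensions.

*Proof.* If $k\ge n$, take the coordinate functions. Assume $k<n$.

**Step 1: lines of stable rank.** Choose a ball $B_0$ in the given set and a nonempty open $\Theta\subset\mathbb R^n\setminus\{0\}$ so as to minimize
$$r=\max_L\dim W_L,\qquad W_L=\operatorname{span}\phi(L\cap B_0\cap\Omega).$$
Here and in the rest of this proof, lines have a direction vector in $\Theta$. Each line lies in a two-dimensional subspace, so $r\le k$.

For a ball $B'\subset B_0$, call $L$ *$B'$-full* if $\phi(L\cap B'\cap\Omega)$ spans $r$ dimensions, and hence spans $W_L$. Applying minimality to small neighborhoods of a point and a direction shows that $B'$-full lines are dense among lines meeting $B'$.

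Fullness persists in the following sense. Suppose the points $z_0+t_b^0\theta_0\in B'\cap\Omega$, $b\le r$, have independent attacks. If $(z,\theta,t)$ is near $(z_0,\theta_0,t^0)$ and all $z+t_b\theta$ lie in $\Omega$, then $z+\mathbb R\theta$ is $B'$-full, with a nearby basis. For *every* $z$, these points lie in $\Omega$ for almost every $(\theta,t)$.

**Step 2: a field of subspaces.** For $z\in B'$ define
$$N_{B'}(z)=\bigcap\{W_L: z\in L,\ L\text{ is }B'\text{-full}\},$$
where an empty intersection is $\mathbb R^n$. This space contains $\phi(z)$ if $z\in\Omega$, and it can only grow when $B'$ shrinks.

Finitely many lines determine the intersection at a point $z_0$. By persistence, every limit of unit vectors in $N_{B'}(z)$ as $z\to z_0$ lies in $N_{B'}(z_0)$. So $\dim N_{B'}$ is upper semicontinuous, and $N_{B'}$ is continuous on the open set where its dimension is minimal.

This minimal dimension is at most $r$. Choose a ball $B_1\subset B_0$ that maximizes it, and call the value $\nu$. Write $N=N_{B_1}$, and take a ball $B_2\subset B_1$ on which $\dim N=\nu$. The set
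$$O=\{z\in B_2:N_{B_2}(z)=N(z)\}$$
is open by upper semicontinuity. It is also dense in $B_2$. Indeed, by maximality each ball $B_3\subset B_2$ contains a point with $\dim N_{B_3}\le\nu$, and $N\subset N_{B_2}\subset N_{B_3}$ there.

Let $\Pi(z)$ be the orthogonal projector onto $N(z)$. We show that $\Pi$ is smooth on $O$.

**Step 3: two functional equations.** Fix $z_0\in O$. Choose finitely many $B_2$-full lines $z_0+\mathbb R\theta_a^0$ whose spaces intersect in $N(z_0)$. Choose bases
$$v^0_{ab}=\phi(z_0+t^0_{ab}\theta^0_a),\qquad b\le r,$$
of these spaces, using points of $B_2$. After a small perturbation, all $t_{ab}^0$ are nonzero and all these points lie in $O\cap\Omega$. The intersection is unchanged, since it still contains $N(z_0)$ and its dimension cannot increase.

For a tuple $v$ near $v^0$, let $\Pi_a(v)$ be the orthogonal projector onto $\operatorname{span}_b v_{ab}$. Let $H(v)$ be the spectral projector of $\sum_a(I-\Pi_a(v))$ for its $\nu$ smallest eigenvalues. At $v^0$ exactly $\nu$ eigenvalues vanish, so $H$ is smooth near $v^0$. If the spans share a $\nu$-dimensional subspace, $H(v)$ projects onto it.

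Write $\eta=(\theta,t)$ and $z_{ab}=z+t_{ab}\theta_a$. For $(z,\eta)$ near $(z_0,\eta^0)$ with all $z_{ab}\in\Omega$, we obtain
$$\Pi(z)=H\big((\phi(z_{ab}))_{a,b}\big),\tag{4}$$
$$\Pi(z)=H\big((\Pi(z_{ab})v_{ab}^0)_{a,b}\big).\tag{5}$$
To justify (5), note that $\Pi(z_{ab})v^0_{ab}$ lies in $N(z_{ab})\subset W_{z+\mathbb R\theta_a}$ and is close to $v^0_{ab}$. For fixed $a$, these vectors therefore form a basis of $W_{z+\mathbb R\theta_a}$. By continuity, (5) holds for all nearby $(z,\eta)$.

**Step 4: smoothness.** We use Alexandrov's theorem in the following form [13, Theorem 13.51], [14, Chapter 6]. There is a locally integrable matrix function $A$ such that, at almost every $w$,
$$\phi(w+\xi)=\phi(w)+A(w)\xi+o(|\xi|)\quad\text{for }w+\xi\in\Omega.$$

Fix any $z$ near $z_0$. For almost every $\eta$, this expansion holds at all the $z_{ab}$. Given a small increment $\xi$, change $\eta$ by $O(|\xi|^2)$ so that (4) applies at $z+\xi$. It follows that $\Pi$ is differentiable at $z$, with
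$$\|D\Pi(z)\|\le C\sum_{a,b}\|A(z+t_{ab}\theta_a)\|.$$
Average over $\eta$ in a fixed small neighborhood of $\eta^0$. Since $A$ is locally integrable and the $t_{ab}$ stay away from zero, the bound is uniform in $z$. Thus $\Pi$ is everywhere differentiable and locally Lipschitz on $O$.

Suppose $\Pi\in C^{j,1}_{\rm loc}(O)$ for some $j\ge0$. Differentiating (5) in $z$ gives
$$\partial_i\Pi(z)=\sum_{a,b}G_{ab}(z,\eta)\big[\partial_i\Pi(z+t_{ab}\theta_a)\big],$$
where the linear operators $G_{ab}$ are $C^{j,1}$ in $(z,\eta)$. Integrate against a smooth probability density supported near $\eta^0$. In the term $(a,b)$, replace the variable $\theta_a$ by $w=z+t_{ab}\theta_a$. Now $z$ occurs only in a $C^{j,1}$ kernel, compactly supported in the integration variables, which multiplies the bounded function $\partial_i\Pi(w)$. Hence $\partial_i\Pi$ is $C^{j,1}$ near $z_0$. Since $z_0$ was arbitrary, induction gives $\Pi\in C^\infty(O)$.

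**Step 5: integration.** Every smooth vector field $X$ with values in $N^\perp$ satisfies $Xh=0$ almost everywhere. As $h$ is Lipschitz, this holds in the sense of distributions. The same is then true of all iterated brackets of such fields.

On an open set where these fields and their brackets have maximal rank, they span an involutive distribution orthogonal to $\phi$. The Frobenius theorem gives a ball $B\subset O$ and smooth $f_1,\dots,f_s$ whose gradients form a basis of its orthogonal complement. Claim 1 follows almost everywhere, and on all of $B\cap\Omega$ by continuity.

Moreover, $\nabla f_i(z)\in N(z)\subset W_L$ on each $B$-full line $L$. These lines are dense, so claim 2 follows by continuity. ∎

We now extract polynomials. For $x\in B$, define forms in $y$ by $T^x_{i,j}(y)=\frac1j\partial_y^jf_i(x)$, where $\partial_y$ is the derivative in the direction $y$. Then
$$\nabla T^x_{i,j}(y)=\partial_y^{j-1}\nabla f_i(x).$$
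Let $E_j(x,y)$ be the span of $\nabla T^x_{i,l}(y)$ over $i\le s$ and $l\le j$.

**Lemma A.2.** We have $\dim E_{k+1}(x,y)\le k$ for all $x\in B$ and $y\in\mathbb R^n$. After shrinking $B$, for each $x\in B$ one can select $\rho\le k$ forms $Q^x_l$ among the $T^x_{i,j}$ such that:

1. $\deg Q^x_l\le l$, and exactly $s$ of the forms are linear.
2. For $y$ outside a proper algebraic set, their gradients at $y$ are independent. Their span $E^x(y)$ contains every $\nabla f_i(x+ty)$ for small $|t|$, locally uniformly in $y$.

*Proof.* The dimension bound holds for $y\in\Theta$ by Lemma A.1. It extends to all $y$ because the relevant minors are polynomials in $y$.

The integers $\epsilon_j(x)=\max_y\dim E_j(x,y)$ are lower semicontinuous. Shrink $B$ so that they are constant for $j\le k+1$. Since $1\le s=\epsilon_1\le\dots\le\epsilon_{k+1}\le k$, there is a first $J\le k$ with $\epsilon_J=\epsilon_{J+1}$.

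The set of $(x,y)$ where all these maxima are attained is open, and its section at each $x$ is nonempty and Zariski open. While $(x+ty,y)$ stays in this set, $E_J(x+ty,y)$ has constant dimension and contains the $t$-derivatives of its spanning vectors. It is therefore independent of $t$.

Select the $Q_l^x$ greedily by degree, so that their gradients form a basis of $E_J(x,y)$ for generic $y$. Since $\epsilon_j\ge j$ for $j\le J$, the $l$th form has degree at most $l$. ∎

### A.4 Proof of Theorems 4.1 and 4.2

For Theorem 4.2, apply Lemmas A.1 and A.2 in any open set, and fix $x\in B$. Let $y$ range over a small neighborhood of a generic vector, and let $t>0$ be small. The points $z=x+ty$ fill an open set. By homogeneity, on this set the vectors $\nabla Q_l^x(z-x)$ are independent, and their span contains $\phi(z)$ for $z\in\Omega$.

Complete the polynomials $Q_l^x(z-x)$ to local coordinates. The Lipschitz function $h$ has zero derivative almost everywhere in the remaining coordinates, so it does not depend on them. This proves Theorem 4.2.

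Now suppose $m_2\le k$. Call $x\in B$ *good* if $\operatorname{span}(x,y)$ is a uniform plane for almost every $y$. By Section A.1, almost every $x\in B$ is good. A short segment $\{x+ty\}$ generates an open sector of the plane, and on this sector the attacks lie in $E^x(y)$. So for good $x$, uniformity gives
$$W(\operatorname{span}(x,y))\subset E^x(y)\quad\text{for almost every }y.\tag{6}$$
The plane contains $y$ itself. Hence $\phi(y)\in\operatorname{span}_l\nabla Q^x_l(y)$ almost everywhere, which is part 1 of Theorem 4.1.

For part 2, almost every $V$ is typical and satisfies (2) at almost all of its points. Then $W(V)$ lies in the span of the coefficient vectors of the polynomial maps $\nabla Q_l|_V$. The $l$th map has $\binom{d+d_l-2}{d-1}$ coefficient vectors. Apply (3). ∎

### A.5 Proof of Theorem 4.4

**The bound.** Let $x$ be good. For almost every $(d-1)$-dimensional $V'$, the space $V=\mathbb Rx\oplus V'$ is typical and (6) holds for almost every $y\in V'$. So $W(V)$ lies in the span of the coefficient vectors of the maps $\nabla Q_l^x|_{V'}$. Their number is
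$$\sum_{l\le\rho}\binom{d+\deg Q^x_l-3}{d-2}\le\sum_{l=1}^k\binom{d+l-3}{d-2}=\binom{d+k-2}{d-1}.\tag{7}$$
The ball $B$ can be placed in any open set, so such spaces $V$ are dense. The bound follows from (3) and Lemma 3.2.

If $h^k$ is a form, then $\phi$ is parallel to $\nabla h^k$, so the stated condition gives equality.

Conversely, suppose equality holds for some $d\ge3$. By (3), it holds for one of the spaces $V$ above. Then (7) forces $\rho=k$ and $\deg Q^x_l=l$, and all the coefficient vectors are independent. In particular $s=1$. Put $\psi=\nabla f_1$. Its partial derivatives along $V'$ of order at most $k-1$ are independent at $x$.

By continuity, there are a ball $B'\subset B$ and a nonempty open set of two-dimensional subspaces with the following property. Along each of these subspaces, the $\binom{k+1}2$ partial derivatives of $\psi$ of order at most $k-1$ are independent throughout $B'$. Call an affine plane *admissible* if it meets $B'$ and is parallel to one of these subspaces.

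**Step 1: admissible planes.** Let $\Sigma$ be admissible and let $\Delta=\Sigma\cap B'$. Let $\mathcal F$ be the span of the components of $\psi|_\Delta$. We claim that, for some function $\mu$,
$$\mathcal F=\mu\cdot\{\text{polynomials on }\Sigma\text{ of degree at most }k-1\}.\tag{8}$$

Along each segment in $\Delta$ we have $\dim E_k=\dim E_{k+1}=k$, so $E_k$ is constant. Hence a member of $\mathcal F$ vanishes on the segment if its derivatives along it of order at most $k-1$ vanish at one point. Taking the $(k-1)$-jet at any $a\in\Delta$ is therefore injective on $\mathcal F$. It is surjective by admissibility.

For a binary form $b$ of degree $k-1$, let $F_{a,b}\in\mathcal F$ have the jet $b(z-a)$ at $a$. Then $F_{a,b}(z)=0$ whenever $b(z-a)=0$. By linearity in $b$,
$$F_{a,b}(z)=\mu_a(z)\,b(z-a),$$
where $\mu_a$ is independent of $b$, is smooth away from $a$, and tends to $1$ at $a$.

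Take $a'\ne a$ near $a$, so that $\mu_a(a')\ne0$. Let $\ell$ be a nonzero affine function vanishing at both points. The function $\mu_a\ell^{k-1}\in\mathcal F$ has the jet $\mu_a(a')\ell^{k-1}$ at $a'$. It therefore equals $\mu_a(a')\mu_{a'}\ell^{k-1}$, so $\mu_{a'}$ is a nonzero constant multiple of $\mu_a$.

Thus $\mathcal F$ contains $\mu_a\ell^{k-1}$ for every affine $\ell$ with a zero near $a$. These $\ell$ include an open set, so their powers span all polynomials of degree at most $k-1$. Comparing dimensions proves (8). The function $\mu$ has no zeros because $\psi$ has none.

**Step 2: a polynomial vector field.** Choose distinct good points $x,x'\in B'$ on an admissible plane. For $z$ in a nonempty open subset of $B'$, the points $x,x',z$ determine an admissible plane.

By (8), $\psi$ spans $k$ dimensions along each of the segments $xz$ and $x'z$, and $2k-1$ dimensions along their union. By (6), for almost every such $z$ the first two spans are $E^x(z)$ and $E^{x'}(z)$. Hence $E^x(z)\cap E^{x'}(z)$ is one-dimensional for generic $z$.

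Solving linear equations over the field $\mathbb R(z)$, we find a polynomial vector field $\omega$ with coprime entries that spans this intersection. It is homogeneous, because the intersection is invariant under scaling of $z$. By (6), $\phi$ is parallel to $\omega$ almost everywhere in $\mathbb R^n$. In particular, $\omega$ is a smooth multiple of $\psi$ on $B'$.

The complex zero set of $\omega$ has codimension at least two. So we can choose an admissible $\Sigma$, missing the origin, on which $\omega$ keeps its degree and has coprime entries. On $\Sigma$, the polynomial fields $\omega$ and $\psi/\mu$ are parallel and each has coprime entries. They therefore differ by a constant factor.

It follows that $\deg\omega=k-1$, and that the entries of $\omega$ span all forms of that degree on the three-dimensional space $\operatorname{span}\Sigma$. The complex zero cone of $\omega$ meets the complexification of this space only at $0$. Its codimension is thus at least three.

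**Step 3: the field is a gradient.** Regard $\omega$ as a 1-form. It is a multiple of $df_1$ on $B'$, so $\omega\wedge d\omega=0$ there, and hence everywhere.

We apply the de Rham–Saito lemma [12]: if the complex zero set of a polynomial 1-form $\omega$ has codimension at least three, then every polynomial 2-form $\alpha$ with $\omega\wedge\alpha=0$ equals $\omega\wedge\beta$ for a polynomial 1-form $\beta$. The coefficients of $d\omega$ have degree $k-2$, and those of $\omega$ are homogeneous of degree $k-1$. So $d\omega=0$, and $\omega=\nabla Q$ for a nonzero form $Q$ of degree $k$.

Euler's identity now gives $\nabla Q=(kQ/h)\phi$ almost everywhere. The locally Lipschitz function $Q/h^k$ therefore has zero gradient almost everywhere on the connected set $\mathbb R^n\setminus\{0\}$. Hence $h^k$ is a constant multiple of $Q$. The spanning condition restates the assumed equality. ∎

### A.6 Proof of Theorem 4.5

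**Step 1: an invariant span.** Let $E\subset\mathbb R(z)^n$ be spanned by the gradients from Theorem 4.1. Permutations act on vector fields by $(\pi\cdot v)(z)=\pi v(\pi^{-1}z)$, and this action fixes $\phi$. Hence the invariant space
$$M=\bigcap_\pi\pi\cdot E,$$
evaluated at $z$, contains $\phi(z)$ almost everywhere. Since $\dim E\le k$ and $M\ne0$, it is an intersection of at most $k$ of the spaces $\pi\cdot E$.

Let $G_1,G_2,\dots$ be the matrices of permuted gradients spanning these spaces. The degrees of all their columns add up to at most $D=k\binom k2$. By Cramer's rule, the solutions of $G_1c_1=G_2c_2=\cdots$ have a basis in which each nonzero entry is, up to sign, a minor omitting that entry's column. So $M$ is spanned by polynomial fields $G_1c_1$ of degree at most $D$.

**Step 2: interpolation.** We claim that every polynomial field $v\in M$ satisfies $v_i=v_j$ on the hyperplane $z_i=z_j$.

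Suppose not, and let $\tau$ be the transposition of $i$ and $j$. On that hyperplane, $v-\tau\cdot v$ equals $(v_i-v_j)(e_i-e_j)$. By symmetry, for each $j\ge2$ some polynomial field in $M$ is a nonzero multiple of $e_1-e_j$ at generic points of $z_1=z_j$.

A generic line meets all these hyperplanes at such points. Along it, every polynomial field in $E$ takes values in the span of the coefficient vectors of the restricted gradients $\nabla Q_l$. This holds at generic points of the line, and at all points by continuity. That span has dimension at most $\binom{k+1}2<n-1$, yet it contains every $e_1-e_j$. This contradiction proves the claim.

We now repeat the standard computation for the braid arrangement [15]. For $v\in M$ of degree at most $D$, solve the Vandermonde system
$$v_i(z)=\sum_{j=0}^{n-1}\gamma_j(z)z_i^j,\qquad i\le n.$$
By the claim, the numerators in Cramer's rule vanish whenever two coordinates agree. So $\gamma_j$ is a polynomial of degree at most $D-j$, and it vanishes for $j>D$. Thus for almost every $z$ there is a unique univariate polynomial $R_z$ of degree at most $D$ with
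$$\phi(z)_i=R_z(z_i)\quad\text{for all }i.$$

**Step 3: lowering the degree.** By (1) and Fubini's theorem, there are distinct $t_0,\dots,t_k$ such that, for almost every $(x,y)$,
$$\sum_{a=0}^k\lambda_a\,\phi(x+t_ay)=0$$
for some scalars $\lambda_a$ with $\lambda_0=1$. The bivariate polynomial
$$\sum_{a=0}^k\lambda_aR_{x+t_ay}(X+t_aY)$$
then vanishes at the $n$ points $(x_i,y_i)$. It belongs to a space of polynomials that is independent of $(x,y)$ and has dimension at most $(k+1)(D+1)\le k^4\le n$. Evaluation at $n$ generic points is injective on that space, so the polynomial is zero.

For $j\ge k$, the $k+1$ forms $(X+t_aY)^j$ are independent. Hence $R_{x+t_0y}$ has no term of degree $j\ge k$. So $\deg R_z\le k-1$ almost everywhere.

**Step 4: signs.** Let $z'$ be $z$ with its $i$th coordinate negated. By sign invariance, $R_{z'}$ and $R_z$ agree at the other $n-1$ coordinates, so they are equal. The $i$th coordinate then gives $R_z(-z_i)=-R_z(z_i)$. This holds for every $i$, so $R_z$ is odd. Therefore $\phi(z)$ is a linear combination of the vectors $(z_i^{q-1})_{i\le n}$ with $q\le k$ even, which are multiples of the gradients of the stated power sums. ∎
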